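# The exceptional exponents of a Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A number $p>0$ is exceptional for a Banach space if two different probabilities with finite $p$-th moment have the same potential $y\mapsto\int\|x-y\|^p\,dP(x)$. We prove that a separable Banach space has at most countably many exceptional exponents. Conversely, every countable set of positive numbers is exactly the exceptional set of some norm on $\mathbb R^5$. The countability theorem also holds for the translates of any nonpolynomial function with a completely monotone derivative of some order, Bernstein functions included. No definiteness of the kernel is assumed.

**Contents.** 1. Introduction. 2. Definitions. 3. Convolution powers and radial functions. 4. Potentials defined by powers of the norm. 5. Potentials defined by Bernstein functions and their generalizations. 6. Proofs.

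## 1. Introduction

A probability $P$ on a Banach space $X$ can be summarized by its mean distances to points, that is, by the potential
$$y\in X\mapsto\int_X\|x-y\|^p\,dP(x).$$
Two methods have been used to decide whether this function determines $P$.

(I) *Negative definiteness.* For a conditionally negative definite kernel, the potential determines the probability precisely when the energy distance is a metric [11]. Guella [3] treats Bernstein functions of such kernels, and their higher order analogues, through mixtures of Gaussian kernels, and deduces uniqueness theorems for potentials on Hilbert spaces. The method needs special geometry. On $C[0,1]$, for example, no nonconstant completely monotone function of the norm is positive definite (see [17, Section 4.1]).

(II) *Fourier analysis of an explicit norm.* This method goes back to the equimeasurability theorem of Plotkin and Rudin, and was developed by Gorin, Koldobskii and Linde. See [5] for a survey.

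Write $\mathcal E(X)$ for the set of exponents at which uniqueness fails. The known cases include the following.

- On the real line [14] and on Hilbert spaces [1, 9], it consists of the even integers.
- On infinite dimensional $L_q$ spaces, it consists of the integer multiples of $q$ [1, 10].
- In finite dimension, $p\in\mathcal E(X)$ if and only if the Fourier transform of $\|x\|^p$ vanishes on a nonempty open set (see [1, 4, 5]).

For an arbitrary norm, the closest result is the theorem of Preiss and Tišer [12] that a finite measure on a separable Banach space is determined by its values on balls. That theorem uses all radial functions at once. It gives no information about a single exponent, because the measure with vanishing potential may change with $p$. We know of no earlier result that provides even one nonexceptional exponent on every separable Banach space.

The aim of this paper is to determine all the sets $\mathcal E(X)$. Theorems 4.1 and 4.2 give the answer:

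> *A subset of $(0,\infty)$ is the set of exceptional exponents of a separable Banach space if and only if it is at most countable.*

Section 3 contains the main tool, a substitute for Wiener's division lemma in infinite dimension. Section 4 states the classification. Section 5 applies the same tool to the functions studied in [3]. Notation is fixed in Section 2, and all proofs are in Section 6.

## 2. Definitions

Unless stated otherwise, $X\ne\{0\}$ is a real separable Banach space. For $a\ge0$, let $\mathfrak M^a$ be the space of complex Borel measures on $X$ with
$$\|\mu\|_a:=\int_X(1+\|x\|)^a\,d|\mu|(x)<\infty .$$
It is a commutative Banach algebra under convolution, and $\mu^k$ denotes a convolution power. For $T\geq1$, the norm $\|\mu\|_{a,T}:=\int(1+\|x\|/T)^a\,d|\mu|$ is equivalent and submultiplicative. It tends to the total variation $\|\mu\|_0$ as $T\to\infty$.

For $\xi\in X^*$, multiplication by $e^{i\xi}$ is an automorphism of $\mathfrak M^a$ that preserves these norms. If $\mu\neq0$, then $\widehat\mu(\xi):=\int e^{-i\xi}d\mu$ is nonzero for some $\xi\ne0$.

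**Definition 2.1.** A number $p>0$ belongs to $\mathcal E(X)$ if some nonzero $\mu\in\mathfrak M^p$ satisfies
$$\int_X\|x-y\|^p\,d\mu(x)=0,\qquad y\in X.$$

We may take $\mu$ real. We may also take it of total mass zero, by convolving with $\delta_v-\delta_0$ for some $v\neq0$. Hence this agrees with the definition in terms of two probabilities.

Let $C_a$ be the Banach space of continuous functions on $X$ with finite norm $\sup_x|f(x)|(1+\|x\|)^{-a}$. It is a Banach module over $\mathfrak M^a$ under
$$(\mu\cdot f)(y):=\int_X f(x+y)\,d\mu(x).$$
For a continuous $g:[0,\infty)\to\mathbb R$ and $v\in X$, put $\Delta_vg(x):=g(\|x+v\|)-g(\|x\|)$.

**Definition 2.2.** A measure $\mu\in\mathfrak M^a$ *annihilates* $g$ if $\Delta_vg\in C_a$ and $\mu\cdot\Delta_vg=0$ for every $v\in X$.

Taking differences saves one moment. This is what will allow us to vary the exponent.

As in [3], $CM_\ell$ is the class of continuous functions $\psi:[0,\infty)\to\mathbb R$ for which $(-1)^\ell\psi^{(\ell)}$ is completely monotone on $(0,\infty)$. By Bernstein's theorem,
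$$(-1)^k\psi^{(k)}(t)=\int_{(0,\infty)}u^{k-\ell}e^{-ut}\,d\lambda(u),\qquad k>\ell,\quad t>0,\tag{1}$$
for a nonnegative measure $\lambda$, which is nonzero unless $\psi$ is a polynomial. The negative of a Bernstein function lies in $CM_1$.

We use three classical facts.

**(F1)** *Law of large numbers* [8, Chapter 7]. If $P$ is a symmetric, compactly supported probability on $X$, then $P^N\{\|x\|\le\eta N\}\to1$ for every $\eta>0$.

**(F2)** *Two constants theorem* [13, Section 4.3]. Let $\Omega=\{|\operatorname{Re}\zeta|<\alpha\}$ and let $J\subset(0,\infty)$ be a nondegenerate compact interval. There is $\kappa\in(0,1)$ such that every bounded holomorphic $H$ on $\Omega$ satisfies
$$|H(0)|\le\big(\sup\nolimits_{iJ}|H|\big)^{\kappa}\big(\sup\nolimits_\Omega|H|\big)^{1-\kappa}.$$

**(F3)** *Graves' theorem* [2]. For every $M$ there is $\delta>0$ with the following property. Let $\Phi$ be a $C^2$ map between Hilbert spaces with $\|D^2\Phi\|\le M$ on the unit ball around $v$. If $D\Phi(v)$ has a right inverse of norm at most $M$ and $\|\Phi(v)\|\le\delta$, then $\Phi$ has a regular zero within distance $2M\|\Phi(v)\|$ of $v$. A zero is *regular* if the derivative there is onto.

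## 3. Convolution powers and radial functions

The first lemma replaces uncountably many unrelated measures by the powers of a single one.

**Lemma 3.1.** *Let $g_s$ be continuous real functions on $[0,\infty)$, depending smoothly on $s$ in an open interval. Suppose that $s\mapsto\Delta_vg_s$ is a $C^\infty$ map into $C_a$ for every $v$. Suppose also that, for uncountably many $s$, some nonzero measure in $\mathfrak M^a$ annihilates $g_s$. Then there are $s_0$ and a nonzero $\mu\in\mathfrak M^a$ such that $\mu^{k+1}$ annihilates $\partial_s^kg_s|_{s=s_0}$ for every $k\ge0$.*

In finite dimension, the following form of Wiener's local division lemma removes the powers.

**Lemma 3.2.** *If $\dim X<\infty$ and $0\ne\mu\in\mathfrak M^a$, then $\bigcap_k\mu^k*\mathfrak M^a$ contains a nonzero Schwartz function.*

Its proof uses Lebesgue measure. In general we show instead that a modulated random walk is divisible by $\mu^{k+1}$ up to an exponentially small error. Given $0\le b\le a$, put
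$$\omega(t):=\max\{1,\log t\}\ \text{ if } b<a,\qquad \omega(t):=1\ \text{ if } b=a.$$

**Lemma 3.3.** *Let $0\le b\le a$ and $0\neq\mu\in\mathfrak M^a$. There are a nonzero $\xi\in X^*$, a symmetric compactly supported probability $Q$, a compact interval $J\subset(0,\infty)$ with $1$ in its interior, an integer $D\ge4$ and a constant $C$ with the following property. If $k\ge1$, $N=Dk$, $f\in C_a$ and $\mu^{k+1}\cdot f=0$, then*
$$\Big|\int_Xf\,e^{is\xi}\,dQ^N\Big|\le C\,2^{-N}\sup_{x}\frac{|f(x)|}{(1+\|x\|)^b\,\omega(1+\|x\|/N)^k},\qquad s\in J.$$

The factor $\omega^k$ lets us handle $t^p\log^kt$ although $\mu$ has only finitely many moments. As a consequence of the lemma, the powers of a nonzero measure cannot annihilate radial functions with a sharp peak.

**Theorem 3.4.** *Let $\dim X=\infty$, $0\le b\le a$ and $\mu\in\mathfrak M^a$. Suppose that for every $L\ge1$ there is $\gamma>0$ such that the following holds for every $\varepsilon\in(0,1/6)$. There are a constant $C$ and, for all large $k$, functions $g_k\in C[0,\infty)\cap C^1(0,\infty)$ annihilated by $\mu^{k+1}$ which satisfy, with $r=\varepsilon k$,*

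*(i) $0\le g_k(t)\le Ce^{-\gamma(t-r)}$ for $r\le t\le Lk$;*

*(ii) $g_k(t)\ge e^{-C(t-r)}$ for $r\le t\le2r$;*

*(iii) $|g_k'(t)|\le C(1+t)^b\,\omega\big(t/(Lk)\big)^k$ for $t\ge r$.*

*Then $\mu=0$.*

Several ingredients of the proofs are borrowed. The averaging that produces $Q$ is the usual proof that abelian groups are amenable. The use of (F2) is in the spirit of Beurling's gap theorem [6, Chapter VII]. The limit along an orthonormal sequence in [3, Theorem 5.1] is replaced by a type in the sense of Krivine and Maurey [7].

## 4. Potentials defined by powers of the norm

**Theorem 4.1.** *For every separable real Banach space $X$, the set $\mathcal E(X)$ is at most countable.*

Thus the Plotkin–Rudin theorem holds in every separable Banach space, outside a countable set of exponents that depends only on the space. For any other $p$, two random vectors with finite $p$-th moments that satisfy
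$$\mathbb E\|Z-y\|^p=\mathbb E\|Z'-y\|^p,\qquad y\in X,$$
have the same law.

For Hilbert and $L_q$ spaces the exceptional set is an arithmetic progression, so one might expect it to be at least discrete in general. In fact countability is the only restriction.

**Theorem 4.2.** *Let $A\subset(0,\infty)$ be at most countable, possibly empty. There is a norm on $\mathbb R^5$ whose set of exceptional exponents is exactly $A$. It can be chosen arbitrarily close to the Euclidean norm in $C^2$ of the unit sphere.*

For instance, there is a norm on $\mathbb R^5$ whose $p$-th power determines probabilities if and only if $p$ is irrational. We do not claim that dimension five is minimal.

## 5. Potentials defined by Bernstein functions and their generalizations

By [3, Theorem 5.1], if $\psi\in CM_\ell$ is not a polynomial, the kernels $\psi(c+\|x-y\|^2)$, $c\geq0$, jointly determine measures with enough moments on a Hilbert space. With the norm in place of its square, a single translate usually suffices on any separable Banach space.

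**Theorem 5.1.** *Let $\psi\in CM_\ell$ be nonpolynomial. For all $c>0$ outside a countable set, the only finite measure $\mu$ on $X$ such that*
$$\psi(c+\|\cdot-y\|)\in L^1(|\mu|)\quad\text{and}\quad\int_X\psi(c+\|x-y\|)\,d\mu(x)=0,\qquad y\in X,$$
*is the zero measure.*

When the translates are equivalent under dilation, there are no exceptions at all.

**Corollary 5.2.** *On every real Banach space, each of the kernels*
$$\log(1+\|x-y\|),\qquad (1+\|x-y\|)^p\quad\big(p\in\mathbb R\setminus\{0,1,2,\dots\}\big)$$
*has an injective potential on the finite Radon measures that integrate it.*

The restriction on $p$ is needed. If $p$ is a nonnegative integer, the potential of $(\delta_{e_1}-\delta_0)*\dots*(\delta_{e_{p+1}}-\delta_0)$ on $\ell_1^{p+1}$ vanishes, because each term in the expansion of the kernel omits a coordinate.

## 6. Proofs

### 6.1. Section 3

**Proof of Lemma 3.1.** For each of the uncountably many $s$, choose a nonzero real $\mu_s$ that annihilates $g_s$. The finite nonnegative measures on $X$ form a separable metrizable space under weak convergence. Hence the uncountable set of triples
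$$\big(s,\ (1+\|x\|)^a\mu_s^+,\ (1+\|x\|)^a\mu_s^-\big)$$
has a nonisolated point. This gives $s_n\to s_0$, with $s_n\neq s_0$, and $\mu:=\mu_{s_0}\neq0$ such that
$$\sup_n\|\mu_{s_n}\|_a<\infty,\qquad \mu_{s_n}\cdot f\to\mu\cdot f\ \text{ pointwise for every } f\in C_a .$$

We argue by induction on $k$. Suppose that the claim holds for all orders below $k$. Fix $v$ and put $F(s)=\mu^k\cdot\Delta_vg_s$. The derivatives of $F$ of order less than $k$ vanish at $s_0$, so
$$(s_n-s_0)^{-k}F(s_n)\to F^{(k)}(s_0)/k!\quad\text{in } C_a .$$
By commutativity, $\mu_{s_n}\cdot F(s_n)=0$. Passing to the limit gives $\mu\cdot F^{(k)}(s_0)=0$, which is the claim for $k$. ∎

**Proof of Lemma 3.2.** After multiplying $\mu$ by a character and a constant, assume $\mu(X)=1$. Let $d=\dim X$. Take a Schwartz function $\varphi$ with $\widehat\varphi=1$ near $0$, and put $\varphi_h(x)=h^d\varphi(hx)$. Then
$$\|\varphi_h-\mu*\varphi_h\|_0\le\int\|\varphi-\varphi(\cdot-hx)\|_{L^1}\,d|\mu|(x)\to0\qquad(h\to0).$$
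Fix $h$, and then $T$, so that $\|\varphi_h-\mu*\varphi_h\|_{a,T}<1$. Then $\eta=\delta_0-\varphi_h+\mu*\varphi_h$ is invertible in $\mathfrak M^a$. Choose a nonzero Schwartz function $\rho$ with $\rho*\varphi_h=\rho$. We get $\rho*\eta=\rho*\mu$, and so $\rho=\mu^k*\rho*\eta^{-k}$ for every $k$. ∎

**Proof of Lemma 3.3.** Put $\theta=200^{-4}$.

*Step 1: the random walk.* Multiply $\mu$ by a constant so that $\widehat\mu(\xi)=1$ for some $\xi\ne0$. Write $\tilde\mu:=e^{-i\xi}\mu=\sum_{l=1}^4c_lP_l$ with probabilities $P_l\in\mathfrak M^a$. Then $\sum c_l=1$.

Let $Q_0$ be the convolution of the four averages $M^{-1}\sum_{m=0}^{M-1}P_l^m$. Let $Q_1$ be the convolution of $Q_0$ with its reflection. Then $Q_1\in\mathfrak M^a$ is a symmetric probability and $\|P_l*Q_1-Q_1\|_0\le2/M$. For large $M$, it follows that $\|\tilde\mu*Q_1-Q_1\|_0<\theta$.

Conditioning $Q_1$ on a symmetric compact set of nearly full measure gives a probability $Q$ with $\|\tilde\mu*Q_1-Q\|_0<\theta$. Equivalently,
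$$\|e^{i\xi}Q-\sigma\|_0<\theta,\qquad\text{where }\sigma:=\mu*(e^{i\xi}Q_1).$$
Choose $T$ large, and then $J$ small, so that the norm $\|\cdot\|_*:=\|\cdot\|_{b,T}$ satisfies
$$\|Q\|_*\le2,\qquad\|e^{is\xi}Q-\sigma\|_*\le\theta\quad(s\in J).$$

*Step 2: shells.* Choose radii $R_1<R_2<\cdots$ tending to infinity such that $Q$ is supported in the ball of radius $R_1$ and
$$\|1_{\{\|x\|>R_m\}}\sigma\|_*\le\theta^{4^m},\qquad m\geq1 .$$
If $b=a$, put $D=4$. If $b<a$, the left side is at most $R_m^{b-a}\|\sigma\|_a$. In that case we take $R_m=\beta^{4^m}$ with $\beta\ge e$ large, and we choose $D\geq4$ with $(\log\beta)^{1/D}\le2$. Then $\omega(1+R_{m+1})\le4^{m+2}\log\beta$. In both cases,
$$\omega(1+R_{m+1})^k\le2^{(m+3)N},\qquad m\ge0. \tag{2}$$

Fix $s\in J$ and put $\nu=e^{is\xi}Q$. Let $d_0$ be the restriction of $\nu-\sigma$ to $\{\|x\|\le R_1\}$. For $m\geq1$, let $d_m$ be its restriction to $\{R_m<\|x\|\le R_{m+1}\}$. Then $\|d_m\|_*\le\theta^{4^m}$ for all $m\ge0$, and
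$$\nu=\sigma+d_0+d_1+\cdots,$$
with absolute convergence in $\mathfrak M^a$.

*Step 3: regrouping.* Expand $\nu^N=e^{is\xi}Q^N$ as an absolutely convergent sum of words of length $N$ in the letters $\sigma,d_0,d_1,\dots$. Call a word *good* if, for every $m\ge0$, the letter $d_m$ occurs at most $2^{-m-2}N$ times. A good word contains $\sigma$ at least $N/2\ge k+1$ times, so $f$ has integral zero against it.

Let $E_m$ be the sum of the words for which $m$ is the first index that violates the condition. Then
$$\int f\,d\nu^N=\sum_{m\ge0}\int f\,dE_m .$$
Whether a word contributes to $E_m$ depends only on the positions of $d_0,\dots,d_m$ in it. We may therefore sum freely over the letters in the other positions. Each of those positions becomes
$$\sigma+\sum_{l>m}d_l=\nu-(d_0+\dots+d_m).$$
This measure has $\|\cdot\|_*$ norm at most $3$, and it is supported in the ball of radius $R_{m+1}$.

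Thus $E_m$ is supported in the ball of radius $NR_{m+1}$. It is a sum of at most $(m+2)^N$ products of $N$ factors, and in each product more than $2^{-m-2}N$ factors equal $d_m$. Hence
$$\|E_m\|_*\le\big(3(m+2)\,200^{-2^m}\big)^N .$$
Together with (2), this gives
$$\int(1+\|x\|/T)^b\,\omega(1+\|x\|/N)^k\,d|E_m|\le\big(3(m+2)2^{m+3}200^{-2^m}\big)^N\le4^{-(m+1)N}.$$
The sum over $m$ is at most $2^{-N}$, which proves the lemma with $C=T^b$. ∎

**Proof of Theorem 3.4.** Suppose $\mu\ne0$, and take $\xi,Q,J,D$ from Lemma 3.3.

*Step 1: constants.* Choose $z\in X$ with $\xi(z)=\pi$ and put $B=\frac14(\delta_{-z}+2\delta_0+\delta_z)$. Shrink $J$ so that
$$\int e^{is\xi}dB=\cos^2(\pi s/2)\le1/2,\qquad s\in J.$$
Let $R\ge1$ be such that $Q$ and $B$ are supported in the ball of radius $R$. Put $P=Q*B$ and $L=3RD$, and let $\gamma$ be given by the hypothesis. Let $\kappa$ be the constant in (F2) for $J$ and $\Omega=\{|\operatorname{Re}\zeta|<\gamma/\|\xi\|\}$. None of these depends on $\varepsilon$, so we can fix $\varepsilon\in(0,1/6)$ with
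$$2\gamma\varepsilon<\kappa D\log2. \tag{3}$$
From now on $k$ is large, $N=Dk$, $r=\varepsilon k$, and $C$ denotes constants independent of $k$. Note that $r+2RN\le Lk$.

*Step 2: moving the center away.* Let $X_n$ be increasing finite dimensional subspaces with dense union. Since $\dim X=\infty$, there are unit vectors $y_n$ at distance $1$ from $X_n$. The functions $x\mapsto\|x+ry_n\|$ are $1$-Lipschitz. Along a subsequence they converge pointwise to a $1$-Lipschitz function $\tau$, which satisfies
$$\max\{r,\|x\|-r\}\le\tau(x)\le r+\|x\| .$$
Put $G=g_k\circ\tau$. By (i),
$$0\le G(x)\le C\min\{1,e^{2\gamma r-\gamma\|x\|}\},\qquad\|x\|\le2RN. \tag{4}$$

The function $f_v(x):=G(x+v)-G(x)$ is a pointwise limit of the translates $\Delta_vg_k(\cdot+ry_n)$, which are bounded in $C_a$. So $f_v\in C_a$, and $\mu^{k+1}\cdot f_v=0$ by dominated convergence.

If $\|v\|\le RN$, both $\tau(x)$ and $\tau(x+v)$ lie in $[r,Lk+\|x\|]$. By (iii) and the mean value theorem,
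$$|f_v(x)|\le CN^{b+1}(1+\|x\|)^b\,\omega(1+\|x\|/N)^k .$$
Lemma 3.3 now gives
$$\Big|\int f_v\,e^{is\xi}dQ^N\Big|\le CN^{b+1}2^{-N},\qquad s\in J,\quad\|v\|\le RN. \tag{5}$$

*Step 3: an upper bound.* Consider the entire function
$$H(\zeta)=\int e^{\zeta\xi(x)}G(x)\,dP^N(x).$$
By (4), $|H|\le Ce^{2\gamma r}$ on $\Omega$. Writing $G(x+v)=f_v(x)+G(x)$, we also have
$$H(is)=\int e^{is\xi(v)}\Big(\int f_v\,e^{is\xi}dQ^N\Big)dB^N(v)+\cos^{2N}(\pi s/2)\int G\,e^{is\xi}dQ^N .$$
By (4) and (5), $|H(is)|\le CN^{b+1}2^{-N}$ for $s\in J$. Therefore (F2) and (3) yield
$$\limsup_{k\to\infty}\frac1k\log H(0)\le2\gamma\varepsilon-\kappa D\log2<0. \tag{6}$$

*Step 4: a lower bound.* Let $0<\eta<\varepsilon$. If $\|x\|\le\eta k$, then $r\le\tau(x)\le r+\eta k\le 2r$, so $G(x)\ge e^{-C\eta k}$ by (ii). By (F1), this ball has $P^N$ measure tending to $1$. Since $G\ge0$ on the support of $P^N$,
$$\liminf_{k\to\infty}\frac1k\log H(0)\ge-C\eta .$$
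The constant $C$ does not depend on $\eta$. Letting $\eta\to0$ contradicts (6). ∎

### 6.2. Section 4

**Proof of Theorem 4.1.** Suppose that $\mathcal E(X)$ is uncountable. Then it has uncountably many points in some interval $(a,a+1)$ with $a>0$.

For fixed $v$, the mean value theorem gives
$$\big|\|x+v\|^s-\|x\|^s\big|\le C(1+\|x\|)^{\max\{\operatorname{Re}s-1,\,0\}},$$
locally uniformly in $\operatorname{Re}s>0$. Hence $s\mapsto\Delta_v(t^s)$ is holomorphic, with values in $C_a$, for $0<\operatorname{Re}s<a+1$. By Lemma 3.1, there are $p\in(a,a+1)$ and a nonzero $\mu\in\mathfrak M^a$ such that
$$\mu^{k+1}\text{ annihilates } t^p\log^jt,\qquad 0\le j\le k. \tag{7}$$

*Infinite dimension.* We apply Theorem 3.4 with $b=\max\{p-1,0\}<a$. Given $L$ and $\varepsilon$, and with $r=\varepsilon k\geq1$, put
$$\varphi(t)=\frac{\log(Lk/t)}{\log(L/\varepsilon)},\qquad g_k(t)=(t/r)^p\varphi(t)^k .$$
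By (7), $\mu^{k+1}$ annihilates $g_k$.

The function $\varphi$ is convex and decreasing, with $\varphi(r)=1$ and $\varphi(Lk)=0$. So $0\le\varphi(t)\le1-(t-r)/(Lk)$ on $[r,Lk]$. This gives (i) with $\gamma=1/L$, which does not depend on $\varepsilon$.

On $[r,2r]$ we have
$$1-\varphi(t)=\frac{\log(t/r)}{\log(L/\varepsilon)}\le\min\Big\{\frac12,\frac{t-r}{r}\Big\}.$$
Hence $g_k(t)\ge e^{-2(t-r)/\varepsilon}$, which is (ii).

For $t\ge r$ we have $|\varphi(t)|\le\omega(t/(Lk))$, and so
$$|g_k'(t)|\le\frac{p+k}{r}\,(t/r)^{p-1}\,\omega\big(t/(Lk)\big)^k .$$
This gives (iii). Theorem 3.4 yields $\mu=0$, a contradiction.

*Finite dimension.* By (7) and Lemma 3.2, some nonzero Schwartz function $\rho$ annihilates every $t^p\log^jt$. Put $\rho_1=\rho*(\delta_v-\delta_0)$ with $v\neq0$, so that $\rho_1\neq0$.

For each $y$, the function $s\mapsto\int\|x+y\|^s\rho_1(x)\,dx$ is holomorphic on $\operatorname{Re}s>0$ and has a zero of infinite order at $p$. It therefore vanishes identically. By uniqueness for the Mellin transform, the image of $\rho_1\,dx$ under $x\mapsto\|x+y\|$ is zero. In particular, for $u=1$,
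$$\int e^{-u\|x+y\|}\rho_1(x)\,dx=0,\qquad y\in X. \tag{8}$$
For every $u>0$, the Fourier transform of $e^{-u\|x\|}$ is real analytic and not identically zero. So (8) forces $\rho_1=0$, a contradiction. ∎

**Proof of Theorem 4.2.** We first recall why the Fourier criterion of the introduction holds. If the Fourier transform of $\|x\|^p$ vanishes on an open set, any Schwartz function with compact spectrum in that set has zero potential. Conversely, if $p$ is exceptional, Lemma 3.2 with $a=p$ gives a nonzero Schwartz function $\rho$ with zero potential. The Fourier transform of $\|x\|^p$ then vanishes on $\{\widehat\rho\ne0\}$.

Let $S$ be the Euclidean unit sphere of $\mathbb R^5$. All open subsets of $S$ below are symmetric. A tempered distribution has a *gap at* $U\subset S$ if its Fourier transform vanishes on the cone $\{t\xi:t>0,\ \xi\in U\}$. A gap at $U$ is preserved by translations, dilations, multiplication by polynomials, addition of constants, and limits of tempered distributions. By homogeneity, $p$ is exceptional if and only if $\|x\|^p$ has a gap at some nonempty open $U$.

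We will open one gap for each exponent in $A$ and close all gaps for the other exponents.

*Step 1: the setting.* Let $H^s$ be the Sobolev space of real even distributions on $S$, and put $\mathcal B=H^{9/2}$. Since $\dim S=4$, the space $\mathcal B$ is a Banach algebra that embeds in $C^{2,1/2}(S)$. We extend its elements to be homogeneous of degree zero, and put
$$\mathcal N_u(x)=|x|e^{u(x)},\qquad u\in\mathcal B.$$
If $u$ is small in $\mathcal B$, then $\mathcal N_u^2$ has positive definite Hessian off the origin, so $\mathcal N_u$ is a norm.

For $v\in\mathcal B$ and $p>0$, the Fourier transform of $|x|^pv(x)$ is homogeneous. Let $\mathcal F_pv$ be its restriction to $S$. By Bochner's formula ([16, Chapter IV, Section 4], continued analytically in $p$), $\mathcal F_p$ multiplies spherical harmonics of even degree $m$ by
$$(-1)^{m/2}\,2^{p+5}\pi^{5/2}\,\frac{\Gamma((m+p+5)/2)}{\Gamma((m-p)/2)} .$$
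For large $m$ this is comparable in size to $m^{p+5/2}$. So $\mathcal F_p:\mathcal B\to H^{2-p}$ is bounded, and there is a bounded $\mathcal G_p:H^{2-p}\to\mathcal B$ such that $K_p:=I-\mathcal F_p\mathcal G_p$ has finite rank.

Let $\Pi_{p,U}$ be the orthogonal projection of $H^{2-p}$ whose kernel consists of the elements that vanish on $U$. Then $\mathcal N_u^p$ has a gap at $U$ if and only if $\Pi_{p,U}\mathcal F_p(e^{pu})=0$.

Fix a two dimensional subspace $\Sigma\subset\mathbb R^5$. A *cap* is a set $\{\xi\in S:|\langle\xi,\xi_0\rangle|>\cos\varepsilon\}$, with center $\xi_0\in\Sigma\cap S$ and radius $0<\varepsilon<\pi/2$. Given exponents $p_1,\dots,p_n$ and caps $U_1,\dots,U_n$, put $Z=\overline{U_1}\cup\dots\cup\overline{U_n}$ and
$$\Phi(u)=\big(\Pi_{p_i,U_i}\mathcal F_{p_i}(e^{p_iu})\big)_{i\le n}.$$
This is a smooth map from $\mathcal B$ to the product of the ranges of the projections. Its first two derivatives are bounded on bounded sets, uniformly in the caps. When $n=0$, every $u$ is a regular zero.

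*Step 2: a compactness property.* We claim the following.

> (C) Let $W\supset Z$ be open, $p>0$ and $u\in\mathcal B$. For every $\alpha\in\mathcal B$, the operator $v\mapsto D\Phi(u)(\alpha v)$ is compact on the closed subspace $\{v\in\mathcal B:\mathcal F_pv=0\text{ on }W\}$.

Take an even $\chi\in C_c^\infty(W)$ equal to $1$ on $Z$, so that $\Pi_{p_i,U_i}f=\Pi_{p_i,U_i}(\chi f)$. It suffices to show that $v\mapsto\chi\mathcal F_q(\alpha v)\in H^{2-q}$ is compact on the subspace, for all $q>0$ and $\alpha\in\mathcal B$. By density, we may assume that $\alpha$ is smooth. By the closed graph theorem and Rellich's theorem, it is then enough to show that $\mathcal F_q(\alpha v)$ is smooth on $W$.

Put $f=|x|^pv$. Let $m$ be a smooth function on $\mathbb R^5$ equal to $|x|^{q-p}\alpha$ for $|x|\ge1$. The difference $|x|^q\alpha v-mf$ has compact support, so its Fourier transform is smooth.

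Since $m$ is a symbol, $\widehat m$ agrees with a Schwartz function outside any neighborhood of the origin. Thus, for every $\delta>0$, we can write $m=m_1+m_2$, where $\widehat{m_1}$ is supported in the ball of radius $\delta$ and $m_2$ is a Schwartz function. The transform of $m_2f$ is smooth, and that of $m_1f$ is supported within distance $\delta$ of $\operatorname{supp}\widehat f$. So the transform of $|x|^q\alpha v$ is smooth outside $\operatorname{supp}\widehat f$. This proves (C).

*Step 3: opening a gap.* Let $u$ be a regular zero of $\Phi$, let $p>0$, and let $\xi_0\in(\Sigma\cap S)\setminus Z$. Let $U^\varepsilon$ be the cap with center $\xi_0$ and radius $\varepsilon$. Put
$$\Pi_\varepsilon=\Pi_{p,U^\varepsilon},\qquad \Psi_\varepsilon(v)=\Pi_\varepsilon\mathcal F_p(e^{pv}).$$
We claim that, for small $\varepsilon$, the map $(\Phi,\Psi_\varepsilon)$ has regular zeros that tend to $u$ as $\varepsilon\to0$.

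Since $p-2>-2=-\frac12\dim S$, no nonzero element of $H^{p-2}$ is supported in $\{\pm\xi_0\}$. By duality, the elements that vanish near $\pm\xi_0$ are dense in $H^{2-p}$. Hence $\Pi_\varepsilon\to0$ strongly. It follows that $\Psi_\varepsilon(u)\to0$, and that $\|K\Pi_\varepsilon\|=\|\Pi_\varepsilon K^*\|\to0$ for every compact operator $K$.

Choose a smooth even $\chi$, equal to $1$ near $\pm\xi_0$, with support disjoint from $Z$. Define
$$\Lambda f=p^{-1}e^{-pu}\mathcal G_p(\chi f).$$
On the finite codimensional subspace where $K_p(\chi f)=0$, we have $\mathcal F_p\mathcal G_p(\chi f)=\chi f$, which vanishes on $S\setminus\operatorname{supp}\chi$. By (C), the operator $D\Phi(u)\Lambda$ is compact. Also, for small $\varepsilon$ and $f$ in the range of $\Pi_\varepsilon$,
$$D\Psi_\varepsilon(u)\Lambda f=f-\Pi_\varepsilon K_p(\chi f).$$

Let $\Lambda_0$ be a bounded right inverse of $D\Phi(u)$. On the target space of $(\Phi,\Psi_\varepsilon)$, the operator
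$$(y,f)\mapsto D(\Phi,\Psi_\varepsilon)(u)\,(\Lambda_0y+\Lambda f)$$
has, in operator norm, the form
$$\begin{pmatrix}I&o(1)\\O(1)&I+o(1)\end{pmatrix}.$$
So $D(\Phi,\Psi_\varepsilon)(u)$ has a right inverse that is bounded uniformly for small $\varepsilon$. The claim follows from (F3).

*Step 4: closing gaps.* For a nonempty open $V\subset S$ and a compact interval $J\subset(0,\infty)$, put
$$O(V,J)=\{u\in\mathcal B:\ \mathcal N_u^q\text{ has a gap at }V\text{ for no }q\in J\}.$$
This set is open, because $J$ is compact and gaps pass to limits. Call $(V,J)$ *admissible* if one of the following holds:

(a) $V\cap Z=\emptyset$;

(b) $V\cap U_i\neq\emptyset$ for some $i\le n$ with $p_i\notin J$.

We claim that, for an admissible pair, every regular zero $u$ of $\Phi$ is a limit of regular zeros that lie in $O(V,J)$. To prove this we add a small, concentrated bump to $u$.

Choose $\xi\in V$ in case (a), and $\xi\in V\cap U_i$ in case (b). Take orthonormal vectors $e,e'$ perpendicular to $\Sigma+\mathbb R\xi$, and write $x=x_1e+x'$ with $x'\in e^\perp$.

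Let $\phi$ be a Schwartz function on $e^\perp$ such that $\widehat\phi$ is even, nonnegative, and compactly supported in $\{\eta\neq0:\eta/|\eta|\notin Z\}$. In case (a), we require $\widehat\phi(\xi)>0$. In case (b), we require $\widehat\phi>0$ at the two points $\xi/2\pm te'$, which is possible for large $t$. In that case $\widehat{\phi^2}(\xi)>0$.

For $0<h<1$ put
$$b_h(x)=h^{5/2}\phi\Big(\frac{x'}{hx_1}\Big),$$
with value $0$ when $x_1=0$. This is a smooth real even function on $S$. Away from $\pm e$, it tends to zero with all its derivatives as $h\to0$. Scaling in the chart $x'/x_1$ near $\pm e$ gives
$$\|b_h\|_{\mathcal B}=O(1),\qquad\|b_h^2\|_{\mathcal B}=O(h^{5/2}).$$
Since $b_h\to0$ uniformly, it also tends to zero weakly in $\mathcal B$.

Taking the Fourier transform first in $x'$, we see that the spectrum of $|x|^2b_h$ lies in the closed cone
$$\mathbb Re+\{t\eta:\ t\in\mathbb R,\ \eta\in\operatorname{supp}\widehat\phi\}.$$
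This cone does not depend on $h$. It misses $Z$, because $e$ is perpendicular to the centers of all the caps. By (C) with $p=2$, we get $D\Phi(u)b_h\to0$. The estimate on $b_h^2$ then gives, for each fixed $c>0$,
$$\Phi(u+cb_h)=c\,D\Phi(u)b_h+o(1)\to0 .$$
If $c$ is small, the derivatives $D\Phi(u+cb_h)$ have uniformly bounded right inverses. By (F3), there are regular zeros
$$u_h=u+cb_h+v_h,\qquad v_h\to0\text{ in }\mathcal B .$$
Since $c$ is arbitrarily small, it remains to show that $u_h\in O(V,J)$ for small $h$.

Suppose not. Then, along a sequence $h\to0$, the function $\mathcal N_{u_h}^{q_h}$ has a gap at $V$, where $q_h\to q\in J$.

Let $T_h$ be the Taylor polynomial of degree $2$ of $u+v_h$ at $e$, and put $w_h=u_h-T_h$. The function $u$ is a $C^{2,1/2}$ limit of smooth functions, so its Taylor remainder is $o(|x-e|^{5/2})$. The remainder of $v_h$ is $O(\|v_h\|_{\mathcal B}\,|x-e|^{5/2})$. Hence
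$$h^{-5/2}w_h(e+hz)\to c\,\phi(z'),\qquad z\in\mathbb R^5, \tag{9}$$
and the left side is $O((1+|z|)^{5/2})$ for $|hz|\le1/2$.

For $s>0$, let $A_{s,h}$ be the Taylor polynomial of degree $5$ of $(|x|e^{T_h})^{-s}$ at $e$. Put
$$F_{s,h}=\frac{A_{s,h}\,\mathcal N_{u_h}^s-1}{s}.$$
This function inherits every gap of $\mathcal N_{u_h}^s$. For $|x-e|\le1/2$,
$$F_{s,h}=w_h+\frac s2w_h^2+O\big(|w_h|^3+|x-e|^6\big), \tag{10}$$
uniformly for small $h$ and for $s$ in compact subsets of $(0,\infty)$. By (9) and (10), we have the pointwise limits
$$h^{-5/2}F_{q_h,h}(e+hz)\to c\,\phi(z')\qquad\text{in case (a)},$$
$$h^{-5}\big(F_{q_h,h}-F_{p_i,h}\big)(e+hz)\to\frac{q-p_i}2\,c^2\phi(z')^2\qquad\text{in case (b)}.$$

The left sides are bounded by a fixed polynomial in $|z|$. For $|hz|\le1/2$ this follows from (10). For $|hz|>1/2$ it follows from $h^{-1}<2|z|$ and the uniform polynomial growth of $F_{s,h}$. So both limits hold in the sense of tempered distributions.

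In case (a), we conclude that $\phi(z')$ has a gap at $V$. In case (b), since $q\ne p_i$, we conclude that $\phi(z')^2$ has a gap at $V\cap U_i$. But in each case the support of the Fourier transform contains $\xi$. This contradiction proves the claim.

*Step 5: induction.* Write $A=\{p_1,p_2,\dots\}$. List the pairs $(V,J)$ in which $V$ belongs to a countable base for the symmetric open sets and $J$ has rational endpoints. Repeat each pair infinitely often. Start from $u=0$ and a closed ball around it in $\mathcal B$, small enough that all its elements give norms as close to the Euclidean one as required.

At stage $n$, do the following inside the interior of the current ball.

1. If $A$ has an $n$-th element, use Step 3 to add a cap $U_n$ for $p_n$, with radius at most $4^{-n}$. Such caps never cover $\Sigma\cap S$, so a center is always available.
2. If the $n$-th pair $(V,J)$ is admissible, use Step 4 to move the regular zero into $O(V,J)$.
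3. Choose a smaller closed ball, of radius at most $2^{-n}$, centered at the current regular zero. If the pair was admissible, take this ball inside $O(V,J)$.

The balls have a common point $u$. By continuity, $\mathcal N_u^{p_i}$ has a gap at $U_i$ for every $i$. So every element of $A$ is exceptional.

Now let $q\notin A$, and let $V$ belong to the base. If $V$ meets some $U_i$, choose $J\ni q$ with $p_i\notin J$. Otherwise the open set $V$ misses every $\overline{U_i}$, and we choose any $J\ni q$. In either case $(V,J)$ is admissible at all late stages, so $u\in O(V,J)$. Thus $\mathcal N_u^q$ has no gap, and $q$ is not exceptional. ∎

### 6.3. Section 5

**Proof of Theorem 5.1.** By (1) and Rolle's theorem, every derivative of $\psi$ has finitely many zeros. Hence every derivative is eventually monotone. One that is unbounded on $[1,\infty)$ must tend to $\pm\infty$, and then so do all those of lower order.

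Let $a\ge0$ be the least integer such that $\psi^{(a+1)}$ is bounded on $[1,\infty)$. Then $\psi^{(j)}(t)=O(t^a)$ at infinity for every $j\ge1$. So $c\mapsto\Delta_v\psi(c+\cdot)$ is a $C^\infty$ map from $(0,\infty)$ to $C_a$. If $a\geq1$, then $|\psi(t)|/t^a\to\infty$. Thus, for every value of $a$, the measures in the statement belong to $\mathfrak M^a$.

Suppose that the conclusion fails for uncountably many $c$. By Lemma 3.1, there are $c>0$ and a nonzero $\mu\in\mathfrak M^a$ such that $\mu^{k+1}$ annihilates $\psi^{(k)}(c+\cdot)$ for every $k$.

*Infinite dimension.* We apply Theorem 3.4 with $b=a$ and
$$g_k(t)=\frac{\psi^{(k)}(c+t)}{\psi^{(k)}(c+r)},\qquad k>\ell .$$
By (1), $m_k(t):=-g_k'(t)/g_k(t)$ is the mean of the probability proportional to $u^{k-\ell}e^{-(c+t)u}d\lambda(u)$. It is positive and does not depend on $r$. It is also nonincreasing in $t$, since its derivative is minus the variance.

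Fix $\alpha>0$. At $t=\alpha k$ this probability is proportional to $\varphi^{k-\ell}d\lambda'$, where
$$\varphi(u)=ue^{-\alpha u},\qquad d\lambda'=e^{-(c+\alpha\ell)u}d\lambda,\qquad \int(1+u)\,d\lambda'<\infty .$$
Choose $\eta>0$ with $\lambda'\{\varphi\ge2\eta\}>0$. The integral of $1+u$ over $\{\varphi<\eta\}$ against this probability is then $O(2^{-k})$. Since $\{\varphi\ge\eta\}$ is compact in $(0,\infty)$, the numbers $m_k(\alpha k)$ stay bounded away from $0$ and $\infty$ for large $k$.

Taking $\alpha=L$ gives $m_k\ge\gamma$ on $[r,Lk]$, with $\gamma>0$ independent of $\varepsilon$. Taking $\alpha=\varepsilon$ gives $m_k\le C$ on $[r,\infty)$. Since $g_k(r)=1$, conditions (i)–(iii) follow. Hence $\mu=0$, a contradiction.

*Finite dimension.* Define $\rho_1\neq0$ from Lemma 3.2 as in the proof of Theorem 4.1, and let $\Theta_y(u)$ be the left side of (8). By (1), the Laplace transform
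$$z\mapsto\int_{(0,\infty)} e^{-zu}\,u\,\Theta_y(u)\,d\lambda(u),\qquad\operatorname{Re}z>0,$$
has a zero of infinite order at $c$. It therefore vanishes identically. So the continuous function $\Theta_y$ vanishes on the support of $\lambda$, for every $y$. Thus (8) holds for some $u>0$, and $\rho_1=0$, a contradiction. ∎

**Proof of Corollary 5.2.** A finite Radon measure is carried by a closed separable subspace, so we may assume that $X$ is separable. Up to sign, each profile $\psi$ in the statement is a nonpolynomial element of some $CM_\ell$.

Suppose that $\mu\ne0$ has zero potential. After convolving with $\delta_v-\delta_0$, we may assume that $\mu(X)=0$. For $c>0$, the function $\psi(c+(1+c)t)$ equals $(1+c)^p\psi(t)$ for the power and $\psi(t)+\log(1+c)$ for the logarithm. So the image of $\mu$ under $x\mapsto(1+c)x$ has zero potential for $\psi(c+\cdot)$. This holds for every $c>0$, which contradicts Theorem 5.1. ∎
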